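# Exploration via Calibrated Perturbation: Square-Root Regret in Polynomial Time under Linear $Q^\pi$-Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce *calibrated perturbation*, a randomized exploration method for episodic reinforcement learning in which every policy has a linear action-value function. Random rewards drawn from a fixed distribution can destroy this linearity. Our method learns their distribution by calibrating a predictor of earlier actions from later states. The resulting algorithm runs in polynomial time and allows arbitrary stochastic transitions. It needs no simulator, no computational oracle, and no bound on feature or parameter norms. With dimension $d$, horizon $H$ and minimum action gap $\Delta$, its regret over $T$ episodes is $\mathrm{poly}(d,H)\cdot\tilde O(\min\{\sqrt T,1/\Delta\})$, and a corresponding bound holds for each episode separately. The exponent of $T$ is optimal, while the polynomial in $d$ and $H$ is large.

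## 1 Introduction

Randomized exploration perturbs a fitted model and acts greedily. In linear bandits it is now well understood. Thompson sampling has regret $\tilde O(d^{3/2}\sqrt T)$ [1]. Yi and Oh [2] reach $\tilde O(d\sqrt T)$ in generalized linear bandits by perturbing features, and Gopalan [3] reaches this rate in linear bandits with one linear optimization per round. Yi and Oh argue that a perturbation should respect the model class. They name reinforcement learning (RL) with value-function approximation as a next step.

A direct counterpart of a linear reward model in RL is *linear $Q^\pi$-realizability* [4, 5]: the action-value function of every policy is linear in known features. Here, respecting the model class is the central difficulty. The assumption covers only the true reward. After adding a bonus or a Gaussian reward perturbation, action values need not be linear, and regression can fail.

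Weisz, György and Szepesvári [6] proved that polynomially many episodes suffice in this model and left its computational complexity open. Later algorithms use a cost-sensitive classification oracle [7] or assume deterministic transitions [8]. We ask for efficiency and optimal rates together: *can a polynomial-time algorithm attain $\sqrt T$ regret, and logarithmic regret under a gap, from linear $Q^\pi$-realizability alone?*

We show that it can. Our contributions are the following.

- **Perturbations that preserve linearity.** The harmless reward directions form an unknown subspace. We show that a calibrated predictor takes values near this subspace at the states where actions matter. Evaluating it at random states gives usable perturbations.
- **Fast reward-free exploration.** With $n\cdot\mathrm{poly}(d,H)$ episodes we cover all states where actions matter, up to a polynomial density ratio and a missing mass of $\mathrm{poly}(d,H)/n$ (Theorem 1).
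- **Rate-optimal regret in polynomial time.** The policy played in episode $t$ has expected squared gaps summing to $\mathrm{poly}(d,H)\cdot\tilde O(1/t)$ (Theorem 2). To our knowledge, no polynomial-time algorithm with $\sqrt T$ regret, or with logarithmic gap-dependent regret, was known for this model with stochastic transitions.

## 2 Related works

With a simulator that can revisit states, linear $Q^\pi$-realizability is computationally tractable [9]. Without one, the closest results are these.

| Work | Setting | Guarantee | Computation |
|---|---|---|---|
| Weisz et al. [6] | online | $\tilde O(d^7H^{11}/\varepsilon^2)$ samples | inefficient |
| Mhammedi [7] | online | polynomially many samples | classification oracle |
| Ke et al. [8] | online, deterministic transitions | statistically efficient | polynomial |
| Zheng [10] | offline, all-policy coverage given | polynomially many samples | polynomial |
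| **This work** | online | $\mathrm{poly}(d,H)\,\tilde O(\min\{\sqrt T,1/\Delta\})$ regret | polynomial |

Efficient algorithms also exist for linear MDPs [11] and under linear Bellman completeness [12]. In both models, adding a linear reward preserves the assumption, so the difficulty above does not arise.

We use several known ideas. Lemma 1 is an exact-subspace version of the admissibility lemma of [6]. Our planner is a pessimistic form of policy search by dynamic programming [13]. Policy covers have been built from barycentric spanners [14] and from predicting earlier actions [15]. Our calibration loop is multicalibration boosting [16], with degree-two tests [17] and decision tests [18]. We also use action centering [19], sensitivities [20] and action elimination [21]. The link between elimination and per-episode guarantees appears in [22]. The new steps are the use of calibration to find realizable rewards, and a contraction that keeps the coverage constant polynomial.

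## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $B^+$ for a pseudo-inverse, and $\mu[F]=\int F\,d\mu$. By convention, $\|B^+x\|$ and $\|x\|_{\Lambda^+}$ are infinite when $x$ is outside the range of the matrix. Running time counts exact real arithmetic, square roots, comparisons, random draws and feature evaluations.

**Episodic MDP.** States lie in disjoint measurable spaces $\mathcal S_1,\dots,\mathcal S_H$. Each state has a nonempty action set $\mathcal A(s)\subseteq[A]$ and known features $\phi(s,a)\in\mathbb R^d$, both measurable in $s$. The initial distribution, transitions and rewards are unknown. Rewards are nonnegative and sum to at most $1$ from any starting point.

A *policy* is measurable, deterministic and Markov. A *mixture* draws one policy at the start of an episode. The learner runs a policy $\pi_t$ in episode $t$. Writing $J$ for expected return, its regret is $R(T)=\sum_{t\le T}(J^*-J(\pi_t))$. Let $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$, and let $\Delta\ge0$ be the infimum of the positive gaps.

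For any bounded reward, the performance difference identity [23] states that
$$J(\pi)-J(\pi')=\sum_h\mathbb E_\pi\big[Q^{\pi'}(s_h,\pi(s_h))-Q^{\pi'}(s_h,\pi'(s_h))\big].\tag{1}$$

**Spanners.** A *$c$-spanner* of a compact set $X\subset\mathbb R^d$ is a basis of $\mathrm{span}\,X$, taken from $X$, in which every point of $X$ has coefficients in $[-c,c]$. A $1$-spanner always exists. A $2$-spanner can be found with $O(d^2\log(2d))$ linear optimizations over $X$ and $\mathrm{poly}(d)$ further operations [24].

**Probes.** Let $a_0(s)$ be the first action in $\mathcal A(s)$, and let $\pi_0$ always play it. Put $\psi(s,a)=\phi(s,a)-\phi(s,a_0(s))$. Choose $a_1(s),\dots,a_d(s)$ so that the vectors $\psi_j(s)=\psi(s,a_j(s))$ form a $2$-spanner of $\{\psi(s,a)\}_a$, padding with $a_0(s)$ if needed. Define
$$p_s(v)=\frac1d\sum_{j=1}^d|\langle\psi_j(s),v\rangle|.$$

A *probe* at layer $g$ draws $j\in[d]$ and $\sigma\in\{\pm1\}$ uniformly. It plays $a_j(s_g)$ if $\sigma=1$ and $a_0(s_g)$ otherwise. Its *probe vector* is $x=\psi_j(s_g)$. The mixture $\rho\diamond_g\pi$ follows $\rho$ before layer $g$, probes at $g$, and then follows $\pi$.

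Let $Y$ be a bounded sum of true or auxiliary rewards collected from layer $g$ on. We say that $Y$ has *contrast* $v$ under $\pi$ if, when $\pi$ is followed after layer $g$,
$$\mathbb E[Y\mid s_g=s,a_g=a]-\mathbb E[Y\mid s_g=s,a_g=a_0(s)]=\langle\psi(s,a),v\rangle\quad\text{for all }s,a.$$
In that case, under $\rho\diamond_g\pi$,
$$\mathbb E[2\sigma Y\mid s_g,j]=\langle x,v\rangle,\qquad\text{and}\qquad \mathbb E_\rho\, p_{s_g}(v)\le2\,\mathbb E_{\rho\diamond_g\pi}Y\ \text{ if }Y\ge0.\tag{2}$$

## 4 Algorithm: CalP

CalP alternates between reward-free exploration and action elimination. It uses the following constants, which depend only on $d$ and $H$:
$$D=dH,\quad \kappa=2^{14}d^5,\quad C=484\,d^3H^3\kappa,\quad \Gamma=HC\kappa,$$
$$\omega=6H\kappa,\quad \alpha=\frac1{12\Gamma\omega},\quad \eta=\frac{\alpha^2}{84\,dD\Gamma}.$$
The exploration routine takes an integer $n$ and a confidence level $\delta$. It sets $M=32dn$ and $N=\lceil(2dH)^{c_0}\log(e/\delta)\rceil$, where $c_0$ is a sufficiently large universal constant.

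### 4.1 Frames and measurements

A *frame* supplies coordinates adapted to a mixture $\rho_g$ at layer $g$. A *batch* consists of $M$ episodes that follow $\rho_g$ and probe at layer $g$. The *zonotope* of vectors $x_i$ is $\{\sum_it_ix_i:|t_i|\le1\}$. Linear optimization over it amounts to choosing signs.

To form a candidate frame, draw $n$ probe vectors and compute a $2$-spanner $b_1,\dots,b_r$ of their zonotope. Set
$$B_g=\frac{[\,b_1\cdots b_r\ 0\cdots0\,]}{4d^{3/2}}\in\mathbb R^{d\times d},\qquad \tilde\psi=B_g^+\psi,\qquad \ell(s)=\min\Big\{1,\max_a\|\tilde\psi(s,a)\|\Big\}.$$
A state is *known* if $\ell(s)<1$. At a known state, $\langle\psi,v\rangle=\langle\tilde\psi,B_g^\top v\rangle$ for all $v$.

A batch is *accepted* if each $b_k$ is a combination, with coefficients in $[-2,2]$, of the $2$-spanner computed for the batch's zonotope. Each $b_k$ is then a combination of the batch's probe vectors with coefficients in $[-2d,2d]$. This gives
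$$B_g=\sum_{i=1}^Mx_ic_i^\top,\qquad\|c_i\|\le\tfrac12,\tag{3}$$
where the $c_i$ depend only on the probe vectors. Episode $i$ receives the *label* $y_i=2\sigma_ic_i$, so $\|y_i\|\le1$.

The routine **Frame** tests a candidate on $N$ fresh batches. It keeps the candidate if at least $5/8$ of them are accepted and the sample mean of $\ell(s_g)$ is at most $\kappa/(2M)$. Otherwise it tries a new candidate.

A *measurement* at layer $g$ with continuation $\pi$ runs batches of $\rho_g\diamond_g\pi$ and returns the first accepted one.

### 4.2 Planning for a perturbation

Fix a layer $h$ and suppose that the earlier layers have frames. A policy is *safe* if it plays $a_0$ at all unknown states before layer $h$. View $\mathbb R^D$ as $H$ blocks of size $d$, with blocks $g\ge h$ set to zero. For safe $\pi$, define
$$z^\pi=M\big(\mathbb E_\pi\tilde\psi(s_g,a_g)\big)_{g<h},\qquad L(\pi)=M\sum_{g<h}\mathbb E_\pi\|\tilde\psi(s_g,a_g)\|\ \ge\ \|z^\pi\|.$$

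A perturbation $u=(u_g)_{g<h}$ with $\|u\|\le1$ assigns reward $\langle\tilde\psi(s,a),u_g\rangle$ at known states of layer $g$, and zero elsewhere. The routine **Plan**$(u)$ starts from $\hat\pi=\pi_0$ and does the following for $g=h-1,\dots,1$.

1. Take $N$ measurements at layer $g$ with continuation $\hat\pi$. Let $Y_i$ be the perturbation reward that episode $i$ collects strictly after layer $g$. Let $\hat w_g$ be $u_g$ plus the average of $\sum_iy_iY_i$ over the measurements.
2. At known states of layer $g$, let $\hat\pi(s)$ maximize $\langle\tilde\psi(s,a),\hat w_g\rangle-\alpha\|\tilde\psi(s,a)\|$, breaking ties in favor of $a_0$.

The output is always safe.

### 4.3 Calibrated perturbation

Once layer $h$ has a frame, define for $s\in\mathcal S_h$
$$G(s)=\frac1{d\,\ell(s)^2}\sum_{j=1}^d\tilde\psi_j(s)\tilde\psi_j(s)^\top\quad\text{if }0<\ell(s)<1,\qquad G(s)=0\quad\text{otherwise}.$$
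Then $G\succeq0$ and $\operatorname{tr}G\le1$.

A *draw* takes one measurement at each layer $g<h$ with continuation $\pi_0$, and places each label in block $g$ of $\mathbb R^D$. It keeps each episode's pair $(y,s_h)$ independently with probability $\ell(s_h)$. Let $\mu(E)$ be the expected number of kept pairs in a set $E$.

> **Algorithm 1: Cover$(n,\delta)$.** For $h=1,\dots,H$:
>
> 1. Let $\rho_h$ be the uniform mixture of $\pi_0$ and the mixtures $\nu_g\diamond_g\pi_0$, $g<h$. Obtain $B_h$ from Frame. Initialize the predictor $m:\mathcal S_h\to\mathbb R^D$ to zero.
> 2. *Perturb.* Take $N$ draws, and let $\hat\mu$ give mass $1/N$ to each kept pair. For each pair $(y,s)$, compute $\pi=\mathrm{Plan}(m(s))$. Estimate $z^\pi$ and $L(\pi)$ by sample means $\hat z,\hat L$ over the same $NM$ episodes. Discard $\pi$ if $\hat L>2\Gamma$.
> 3. *Select.* Compute a $2$-spanner $\hat z^1,\dots,\hat z^D$ of the remaining estimates, with policies $\pi^1,\dots,\pi^D$. Pad with $0$ and $\pi_0$ if needed.
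> 4. *Calibrate.* The tests are the functions $G_{ab}$, $\ G_{ab}\,m_k$ and $G_{ab}\operatorname{sign}\langle\hat z^k,m\rangle$, for $a,b\in[d]$ and $k\in[D]$. From $N$ fresh draws, form an estimate $\hat e_\tau$ of $e_\tau=\mu[(y-m)\tau]$ for each test $\tau$. If some $\|\hat e_\tau\|>2\eta$, replace $m$ by the pointwise projection of $m+\frac\eta\omega\,\tau\,\hat e_\tau/\|\hat e_\tau\|$ onto the unit ball, and return to step 2.
> 5. Set $\nu_h=\frac13\rho_h+\frac13\pi_0+\frac1{3D}\sum_k\pi^k$.
>
> Return $\rho_1,\dots,\rho_H$.

Cover never reads a reward. CalP calls it on shrinking action sets, recomputing $a_0$, $\psi$ and the probes each time.

> **Algorithm 2: CalP$(\delta)$.** For epochs $k=1,2,\dots$:
>
> 1. Set $n=2^k$, $\ \delta_k=\delta/(4k^2)$ and $\iota=\lceil\log_2(4dH/\delta_k)\rceil$. Set $\Xi=16Cd^3\iota+\Gamma$, $\ \beta_0=\sqrt{8d\iota}$ and $\beta=6H\beta_0\sqrt\Xi$.
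> 2. Run Cover$(n,\delta_k)$ with the current action sets.
> 3. For $h=H,\dots,1$, run $n$ episodes of $\rho_h\diamond_h\hat\pi$, and let $Y_i$ be the true return from layer $h$ on. Set $\Lambda_h=\sum_ix_ix_i^\top$ and $\hat\theta_h=\Lambda_h^+\sum_i2\sigma_iY_ix_i$. On $\mathcal S_h$, let $\hat\pi(s)$ maximize $\langle\psi(s,a),\hat\theta_h\rangle$, and let $W(s)=\max_a\|\psi(s,a)\|_{\Lambda_h^+}$.
> 4. In later epochs, allow an action $a$ at $s\in\mathcal S_h$ only if $\langle\psi(s,\hat\pi(s))-\psi(s,a),\hat\theta_h\rangle\le2\beta W(s)$.

### 4.4 Intuition behind the algorithm

Call a state relevant if the action taken there affects some policy's value. The probability of reaching a set of relevant states has linear contrasts at all earlier layers. Hence the conditional mean of the label $y$, given a relevant state $s_h$, is a reward direction that preserves linearity. Maximizing that reward steers toward $s_h$.

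We cannot learn this conditional mean, since it may be an arbitrary function of the state. We also cannot tell which states are relevant. However, a quadratic form $\tilde v^\top G\tilde v$ built from a true value parameter vanishes at irrelevant states, and calibrating against the entries of $G$ handles all quadratic forms at once. This is enough for $m$ to stand in for the conditional mean.

## 5 Regret analysis of CalP

We need linearity only for differences between actions.

**Assumption 1.** For every policy $\pi$ and layer $h$, there is $\theta_h^\pi\in\mathbb R^d$ such that
$$Q^\pi(s,a)-Q^\pi(s,b)=\langle\phi(s,a)-\phi(s,b),\theta_h^\pi\rangle\quad\text{for all }s\in\mathcal S_h,\ a,b\in\mathcal A(s).$$

Linear $Q^\pi$-realizability implies Assumption 1, and restricting the action sets preserves it. It is in force from now on.

### 5.1 Relevant states and valid frames

Let $\Theta_h=\mathrm{span}\{\theta^\pi_h\}_\pi$. The set $\mathcal R_h$ of *relevant* states contains those $s\in\mathcal S_h$ with $\langle\psi(s,a),v\rangle\ne0$ for some $a$ and some $v\in\Theta_h$. The algorithm knows neither object.

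**Lemma 1 (Closure).** Let $f$ be bounded, measurable and zero outside $\mathcal R_h$. Under any policy and at any layer $g<h$, the variable $f(s_h)$ has a contrast in $\Theta_g$.

We say that an event holds *with overwhelming probability* (w.o.p.) if, given the past, it fails with probability at most $\exp(\mathrm{poly}(d,H)-N/\mathrm{poly}(d,H))$. These polynomials may not depend on $n$ or $c_0$. An intersection of $\mathrm{poly}(d,H,N)$ such events again holds w.o.p. For large enough $c_0$, its failure probability is at most $\delta$.

**Lemma 2 (Frames).** W.o.p., Frame stops within $N$ candidates and returns a *valid* frame. This means that a batch is accepted with probability at least $1/2$, and:

- (a) $\mathbb E_{\rho_g}\ell(s_g)\le\kappa/M$.
- (b) $\|B_g^\top v\|\le M\,\mathbb E_{\rho_g}p_{s_g}(v)$ for all $v$.
- (c) If $Y$ has contrast $v$ under the continuation of a measurement, then $\mathbb E\sum_iy_iY_i=B_g^\top v$.

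### 5.2 Planning and calibration

**Definition 1.** A policy is *$h$-lean* if, before layer $h$, it departs from $a_0$ only at states that are both known and relevant. Property $\mathsf{Cov}(h)$ states that
$$\mathbb E_\pi f(s_h)\le C\,\mathbb E_{\rho_h}f(s_h)$$
for every $h$-lean $\pi$ and every bounded $f\ge0$ that is zero outside $\mathcal R_h$.

At stage $h$, let $U=\{(B_g^\top v_g)_{g<h}:v_g\in\Theta_g\}\subseteq\mathbb R^D$. In the next two lemmas, assume that the frames up to layer $h$ are valid and that $\mathsf{Cov}(g)$ holds for all $g\le h$.

**Lemma 3 (Planning).** If $\mathrm{dist}(u,U)\le\alpha/2$, then w.o.p. $\hat\pi=\mathrm{Plan}(u)$ is $h$-lean and
$$\langle z^{\hat\pi},u\rangle\ge\langle z^\pi,u\rangle-2\alpha\Gamma\quad\text{for every $h$-lean }\pi.$$

**Lemma 4 (Calibrated perturbation).** W.o.p., stage $h$ ends after at most $(\omega/\eta)^2$ updates, and the following holds. For every $h$-lean $\pi$ and every $v\in\Theta_h$, with $\tilde v=B_h^\top v$ and $q=\tilde v^\top G\tilde v$,
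$$\mathbb E_\pi[\ell q]\le3D\Big(\mathbb E_{\pi_0}[\ell q]+\frac1D\sum_k\mathbb E_{\pi^k}[\ell q]\Big)+\frac{\|\tilde v\|^2}M.$$
All functions here are evaluated at $s_h$.

### 5.3 Regret bound of CalP

**Theorem 1 (Reward-free cover).** With probability at least $1-\delta$, Cover$(n,\delta)$ uses at most $n\cdot\mathrm{poly}(d,H,\log(1/\delta))$ episodes, and
$$\mathbb E_\pi f(s_h)\le C\,\mathbb E_{\rho_h}f(s_h)+\Gamma/n$$
for every layer $h$, every mixture $\pi$, and every measurable $f:\mathcal S_h\to[0,1]$ that is zero outside $\mathcal R_h$. Here $C=O(d^8H^3)$ and $\Gamma=O(d^{13}H^4)$.

**Theorem 2 (Regret).** There is a universal constant $c$ for which the following holds. Let $\delta\in(0,1)$ and
$$P_t=\big(2dH\,[\,1+\log(1/\delta)+\log\log(3t)\,]\big)^c.$$
With probability at least $1-\delta$, CalP satisfies, for all $t\ge1$ simultaneously,
$$\sum_{h=1}^H\mathbb E_{\pi_t}\big[\mathrm{gap}(s_h,a_h)^2\big]\le\frac{P_t}t.$$
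Consequently, for all $t$ and $T$,
$$J^*-J(\pi_t)\le\min\Big\{\sqrt{\frac{HP_t}t},\ \frac{P_t}{\Delta t}\Big\},\qquad R(T)\le\min\Big\{2\sqrt{HP_TT},\ \frac{P_T(1+\log T)}\Delta\Big\}.$$
On the same event, the first $T$ episodes take $T\cdot\mathrm{poly}(d,H,A,\log(T/\delta))$ operations.

**Discussion of Theorem 2.** The order $\sqrt T$ is necessary even for two-armed bandits. The regret bound does not depend on the number of states or actions, or on the norms of $\phi$ and $\theta_h^\pi$. The algorithm needs neither $T$ nor $\Delta$. Every policy played after $\mathrm{poly}(d,H)\cdot\tilde O(\varepsilon^{-2})$ episodes is $\varepsilon$-optimal. Under exact realizability, this answers the computational question of [6] with the optimal exponent of $\varepsilon$.

### 5.4 Proof sketch of Theorem 2

Lemma 4 covers only quadratic forms, whereas regression errors are general functions on the relevant states. To bridge this, we use (1) and Lemma 1 to express the expectation of such a function through *linear* forms at earlier layers. Cauchy–Schwarz bounds a linear form by the geometric mean of two terms. One is a quadratic form, which Lemma 4 controls without reference to $C$. The other is the mean of $\ell$, which is proportional to $C$.

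Thus a coverage constant $C$ at earlier layers gives a constant $22dH\sqrt{C\kappa D}$ at the next layer. Our choice of $C$ is the fixed point of this map, so the constant does not grow with depth.

Each estimate in Cover concerns a batch sum whose size is $\mathrm{poly}(d,H)$, whatever the value of $n$. The number of batches is therefore independent of $n$, and the cost is linear in $n$. Finally, elimination makes *every* remaining policy near-optimal, so the next call to Cover incurs little regret however it explores.

## 6 Conclusion

When all policies have linear action values, a polynomial-time learner can match the dependence on $T$ familiar from bandits. The perturbations that make this possible are learned from reward-free data. It remains open whether polynomial time is also compatible with the optimal dependence on $d$ and $H$.

## Appendix A. Proof of the main theorems

### A.1 Concentration for batch sums

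Let $F\in[0,1]$ be a function of one episode and of independent randomness. Put $\lambda=M\,\mathbb E_{\rho_g\diamond_g\pi}F$. An unconditioned batch satisfies $\mathbb E\exp(\sum_iF_i)\le e^{2\lambda}$. For a valid frame, a measurement is a batch conditioned on an event of probability at least $1/2$. By this and Jensen's inequality, a measurement satisfies
$$\mathbb E\sum_iF_i\le2\lambda,\qquad \Big\|\sum_iF_i\Big\|_{\psi_1}\le1+3\lambda,\tag{4}$$
where $\|S\|_{\psi_1}=\inf\{K:\mathbb Ee^{|S|/K}\le2\}$. The same bounds hold for $M$ unconditioned episodes of any policy.

Bernstein's inequality [25, §2.8] states the following. If $\|S\|_{\psi_1}\le K$ and $\zeta\le K$, then an average of $N$ independent copies of $S$ deviates from its mean by more than $\zeta$ with probability at most $2e^{-c'N\zeta^2/K^2}$, for a universal $c'>0$. So any statistic with $\psi_1$-norm $\mathrm{poly}(d,H)$ is estimated w.o.p. to accuracy $1/\mathrm{poly}(d,H)$. For vectors we apply this to each coordinate.

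### A.2 Proof of Lemma 1

Fix a policy $\pi$ and $g<h$. Let $\mathcal F$ be the set of bounded measurable $f$ for which $f(s_h)$ has a contrast in $\Theta_g$ under $\pi$. This is a vector space. It is closed under bounded pointwise limits, by dominated convergence and because the finite-dimensional space of functions $\{\langle\psi(\cdot,\cdot),v\rangle:v\in\Theta_g\}$ is closed under pointwise limits.

Fix a policy $\pi'$ and $a\in[A]$. Put $\zeta(s)=\langle\psi(s,a),\theta_h^{\pi'}\rangle$ if $a\in\mathcal A(s)$, and $\zeta(s)=0$ otherwise. Let $E\subseteq\{\zeta\ne0\}$ be measurable. Consider two policies $\pi^+$ and $\pi^-$ that follow $\pi$ before layer $h$ and $\pi'$ after it. At layer $h$, the policy $\pi^+$ plays $a$ on $E$ and $a_0$ elsewhere, while $\pi^-$ always plays $a_0$.

At layer $g$, the difference $Q^{\pi^+}-Q^{\pi^-}$ is the conditional expectation of $(1_E\zeta)(s_h)$ under $\pi$. Hence $1_E\zeta\in\mathcal F$, with contrast $\theta_g^{\pi^+}-\theta_g^{\pi^-}$.

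Now let $f$ be bounded and zero outside $\{\zeta\neq0\}$. Choose simple functions $\varphi_i\to f/\zeta$ on that set with $|\varphi_i|\le|f/\zeta|$. Then $\varphi_i\zeta\to f$ boundedly, so $f\in\mathcal F$.

Finally, $\mathcal R_h$ is a finite union of sets $\{\zeta\neq0\}$, since finitely many $\theta_h^{\pi'}$ span $\Theta_h$. Split $f$ along a partition subordinate to this union. ∎

### A.3 Proof of Lemma 2

**Sensitivities.** For seminorms $p_1,\dots,p_k$ on $\mathbb R^d$ with sum $p$, let $\varsigma_i=\sup_{p(v)>0}p_i(v)/p(v)$, taken to be $0$ if $p=0$. Work modulo $\ker p$, and let $(f_l)$ be a $1$-spanner of the unit ball of $p$. Then $\varsigma_i\le\sum_lp_i(f_l)$, so $\sum_i\varsigma_i\le d$. For i.i.d. seminorms this gives $\mathbb E\varsigma_1\le d/k$. Also, $\varsigma_1\le1/2$ implies $p_1\le2\varsigma_1\sum_{i>1}p_i$.

**Acceptance.** Split a batch into $32d$ groups of $n$ probe vectors. Apply the above to the support functions of the candidate's zonotope $Z$ and of the groups' zonotopes. With probability at least $1-2d/(32d+1)>15/16$, the set $Z$ lies in the batch's zonotope, and then the batch is accepted. By Markov's inequality, with probability at least $3/4$ the candidate has acceptance probability at least $3/4$.

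**Mean of $\ell$.** Apply the above to the $n+1$ seminorms $|\langle x,\cdot\rangle|$ given by the candidate's probe vectors and one fresh probe vector $x$. Let $\varsigma$ be the sensitivity of the fresh one. If $\varsigma\le1/2$, then $x\in2\varsigma Z$, and so $\|B_g^+x\|\le16d^2\varsigma$. In all cases $\min\{1,\|B_g^+x\|\}\le16d^2\varsigma$.

Since $\ell(s)\le2\sum_j\min\{1,\|\tilde\psi_j(s)\|\}$, the mean of $\ell$ over the candidate and the state is at most $32d^4/n=\kappa/(16M)$. So with probability at least $3/4$, the candidate has $\mathbb E_{\rho_g}\ell\le\kappa/(4M)$.

**Testing.** With probability at least $1/2$, a candidate has both properties. By Chernoff bounds, such a candidate passes the test w.o.p. A candidate with acceptance probability below $1/2$, or one violating (a), fails it w.o.p. This proves the stopping claim, the acceptance claim and (a).

On acceptance, (3) gives $\|B_g^\top v\|\le\frac12\sum_i|\langle x_i,v\rangle|$. Multiply by the indicator of acceptance and take expectations to get (b).

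For (c), condition on the states and indices $j$ at layer $g$ of all episodes. These determine acceptance and the $c_i$. By (2) and (3), the conditional mean of $\sum_iy_iY_i$ is $\sum_ic_i\langle x_i,v\rangle=B_g^\top v$. ∎

### A.4 Proof of Lemma 3

**Coverage of all policies.** Suppose that the frames before layer $g$ are valid and that $\mathsf{Cov}(1),\dots,\mathsf{Cov}(g)$ hold. We claim that, for every mixture $\pi$ and every $f:\mathcal S_g\to[0,1]$ that is zero outside $\mathcal R_g$,
$$\mathbb E_\pi f\le C\,\mathbb E_{\rho_g}f+(g-1)C\kappa/M.\tag{5}$$

It suffices to treat a policy $\pi$. Let $\pi^\circ$ agree with $\pi$ at known relevant states before layer $g$ and play $a_0$ elsewhere. Apply (1) to the pair $(\pi^\circ,\pi)$ with reward $f$. The summand at a layer $g'<g$ is zero at known relevant states, where the actions agree. It is also zero at irrelevant states, by Lemma 1. At the remaining states it is at least $-1$. Under $\pi^\circ$, these states have probability at most $C\,\mathbb E_{\rho_{g'}}\ell\le C\kappa/M$, by $\mathsf{Cov}(g')$. Applying $\mathsf{Cov}(g)$ to $\pi^\circ$ now proves (5).

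Together with Lemma 2(a), this gives, for $g<h$,
$$M\,\mathbb E_\pi[\ell\,1_{\mathcal R_g}]\le\Gamma\ \text{ for every mixture }\pi.\tag{6}$$
Using $\mathsf{Cov}(g)$ directly gives
$$\|z^\pi\|\le L(\pi)\le\Gamma\ \text{ for every $h$-lean }\pi.\tag{7}$$

**Backward induction.** Suppose that $\hat\pi$ departs from $a_0$ only at known relevant states on layers $g+1,\dots,h-1$. The reward it collects at such a layer $g'$ is a function of $s_{g'}$, bounded in absolute value by $\ell\,1_{\mathcal R_{g'}}$. By Lemma 1, $Y$ has a contrast $v_g\in\Theta_g$.

Put $w_g=u_g+B_g^\top v_g$. By (4) and (6), each coordinate of $\sum_iy_iY_i$ has $\psi_1$-norm at most $H(1+3\Gamma)$. So Lemma 2(c) gives $\|\hat w_g-w_g\|\le\alpha/2$ w.o.p.

It follows that $\hat w_g$ is within $\alpha$ of $B_g^\top\Theta_g$. At a known irrelevant state, every $\tilde\psi(s,a)$ is orthogonal to that subspace. All scores there are at most zero, so $\hat\pi$ plays $a_0$. This completes the induction, and $\hat\pi$ is $h$-lean.

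**Near-optimality.** At a known state of layer $g$, the perturbation reward gives $Q^{\hat\pi}(s,a)-Q^{\hat\pi}(s,a_0)=\langle\tilde\psi(s,a),w_g\rangle$. By the choice of $\hat\pi(s)$, for every $a$,
$$\langle\tilde\psi(s,a),w_g\rangle-2\alpha\|\tilde\psi(s,a)\|\le\langle\tilde\psi(s,\hat\pi(s)),\hat w_g\rangle-\alpha\|\tilde\psi(s,\hat\pi(s))\|\le\langle\tilde\psi(s,\hat\pi(s)),w_g\rangle.$$
At unknown states, $\hat\pi$ and any $h$-lean $\pi$ agree. So (1) and (7) give $\langle z^\pi-z^{\hat\pi},u\rangle\le2\alpha L(\pi)\le2\alpha\Gamma$. ∎

### A.5 Proof of Lemma 4

**Step 1 (Labels as importance weights).** Let $f$ be bounded and zero outside $\mathcal R_h$. By Lemma 1, $(\ell f)(s_h)$ has a contrast $v_g\in\Theta_g$ under $\pi_0$ at each $g<h$. By Lemma 2(c), block $g$ of $\mu[yf]$ equals $B_g^\top v_g$. Applying (1) to the pair $(\pi,\pi_0)$ then gives
$$\mu[yf]\in U,\qquad\langle z^\pi,\mu[yf]\rangle=M\big(\mathbb E_\pi[\ell f]-\mathbb E_{\pi_0}[\ell f]\big)\quad\text{for every safe }\pi.\tag{8}$$

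**Step 2 (Accuracy of the estimates).** The definitions of $\rho_h$ and $\nu_g$ give
$$\sum_{g<h}\mathbb E_{\rho_g\diamond_g\pi_0}\ell(s_h)\le3H\,\mathbb E_{\rho_h}\ell(s_h)\le3H\kappa/M.$$
By (4), $\mu$ has mass at most $\omega$, and the number of pairs in a draw has $\psi_1$-norm at most $2\omega$.

Let $\Pi$ be the orthogonal projection onto $U^\perp$. In each pass through steps 2–4 of Algorithm 1, the following hold w.o.p.

- (i) $\hat\mu$ has mass at most $2\omega$, and $|(\hat\mu-\mu)[G_{ab}\|\Pi m\|^2]|\le\eta$ for all $a,b$.
- (ii) $|(\hat\mu-\mu)[G_{ab}\langle z,m\rangle_+]|\le\eta\|z\|$ for all $z\in\mathbb R^D$ and all $a,b$.
- (iii) The conclusion of Lemma 3 holds for every sampled $s$ with $\|\Pi m(s)\|\le\alpha/2$.
- (iv) No $h$-lean policy is discarded, and every retained policy $\pi$ has $\|\hat z-z^\pi\|\le\eta$ and $\|\hat z\|\le2\Gamma$.
- (v) $\|\hat e_\tau-e_\tau\|\le\eta$ for every test.

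Items (i) and (v) follow from A.1, and (iii) is Lemma 3.

For (ii), apply A.1 with accuracy $\eta/2$ on an $\eta/(6\omega)$-net of the unit sphere with at most $(18\omega/\eta)^D$ points. The left side is $3\omega$-Lipschitz in $z$ and positively homogeneous, so the bound extends to all $z$.

For (iv), a Chernoff bound shows that a policy with $L(\pi)>4\Gamma$ is discarded w.o.p. If $L(\pi)\le4\Gamma$, then A.1 shows that $\hat z$ and $\hat L$ are accurate to within $\eta$. Now use (7) and $\|\hat z\|\le\hat L$.

**Step 3 (Termination).** All tests are bounded by $1$. At an update, (v) gives $\langle e_\tau,\hat e_\tau/\|\hat e_\tau\|\rangle\ge\eta$. Projection onto the unit ball cannot increase the distance to $y$. So the update lowers $\mu[\|y-m\|^2]$ by at least
$$2\frac\eta\omega\,\eta-\frac{\eta^2}{\omega^2}\,\omega=\frac{\eta^2}\omega.$$
This potential starts at no more than $\omega$, so there are at most $(\omega/\eta)^2$ updates. In the last pass, $\|e_\tau\|\le3\eta$ for all tests.

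**Step 4 (The predictor is close to $U$).** Consider the last pass and fix $v\in\Theta_h$. By homogeneity we may assume $\|\tilde v\|=1$, since the case $\tilde v=0$ is trivial. Then $0\le q\le1$, and $q$ is zero outside $\mathcal R_h$.

The function $q$ is a combination of the $G_{ab}$ whose coefficients have absolute sum at most $d$. With $t_k=\operatorname{sign}\langle\hat z^k,m\rangle$, it follows that
$$\|\mu[(y-m)\,q\,t]\|\le3d\eta\qquad\text{for every }t\in\{1,m_k,t_k:k\in[D]\}.\tag{9}$$

Let $\mathbf e_k$ be the coordinate vectors of $\mathbb R^D$. By (8), $\Pi\mu[y\,q\,m_k]=0$. Therefore
$$\mu[q\|\Pi m\|^2]=\sum_k\big\langle\Pi\mathbf e_k,\ \mu[(m-y)\,q\,m_k]\big\rangle\le3dD\eta.$$
By (i),
$$\hat\mu[q\|\Pi m\|^2]\le4dD\eta.\tag{10}$$

**Step 5 (Comparison with the selected policies).** Let $\pi$ be $h$-lean. By (7), (8), (9) and (ii),
$$M\big(\mathbb E_\pi[\ell q]-\mathbb E_{\pi_0}[\ell q]\big)=\langle z^\pi,\mu[yq]\rangle\le\hat\mu[q\langle z^\pi,m\rangle_+]+4d\eta\Gamma.\tag{11}$$

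Consider a sampled state $s$. If $\|\Pi m(s)\|\le\alpha/2$, then (iii), (iv) and the spanner property give
$$\langle z^\pi,m(s)\rangle\le2\sum_k|\langle\hat z^k,m(s)\rangle|+3\alpha\Gamma.$$
Otherwise, $\langle z^\pi,m(s)\rangle\le\Gamma\le4\Gamma\|\Pi m(s)\|^2/\alpha^2$. Using (i) and (10),
$$\hat\mu[q\langle z^\pi,m\rangle_+]\le2\sum_k\hat\mu[q|\langle\hat z^k,m\rangle|]+6\alpha\Gamma\omega+\frac{16dD\Gamma\eta}{\alpha^2}.\tag{12}$$

For each $k$, apply in turn (ii), then (9), then (iv) and (8):
$$\begin{aligned}
\hat\mu[q|\langle\hat z^k,m\rangle|]&\le\mu[q\,t_k\langle\hat z^k,m\rangle]+4d\eta\Gamma\\
&\le\langle\hat z^k,\mu[y\,q\,t_k]\rangle+10d\eta\Gamma\\
&\le M\big(\mathbb E_{\pi^k}[\ell q]+\mathbb E_{\pi_0}[\ell q]\big)+10d\eta\Gamma+\eta\omega.
\end{aligned}\tag{13}$$
The last line uses only that $\pi^k$ is safe. It need not be lean.

The error terms in (11)–(13) total at most $6\alpha\Gamma\omega+42dD\Gamma\eta/\alpha^2=1$. Hence
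$$\mathbb E_\pi[\ell q]\le(2D+1)\,\mathbb E_{\pi_0}[\ell q]+2\sum_k\mathbb E_{\pi^k}[\ell q]+\frac1M,$$
which implies the lemma. ∎

### A.6 Proof of Theorem 1

We prove $\mathsf{Cov}(h)$ by induction, on the events of Lemmas 2 and 4. The case $h=1$ holds because the law of $s_1$ does not depend on the policy. Suppose that $\mathsf{Cov}(g)$ holds for all $g<h$, and let $\pi$ be $h$-lean.

**From quadratic to linear forms.** Fix $g<h$ and $v\in\Theta_g$. Define $\tilde v$ and $q$ at layer $g$ as in Lemma 4, and put $\bar p=\mathbb E_{\nu_g}p_{s_g}(v)$.

At known states $|\langle\psi_j,v\rangle|\le\ell\|\tilde v\|$, so $\ell(s)q(s)\le\|\tilde v\|\,p_s(v)$ at every state. Lemma 2(b) gives $\|\tilde v\|/M\le\mathbb E_{\rho_g}p_{s_g}(v)\le3\bar p$. Lemma 4 and the definition of $\nu_g$ therefore yield
$$\mathbb E_\pi[\ell q]\le9D\|\tilde v\|\,\bar p\le27DM\bar p^{\,2}.$$

At a known state, the spanner property and Cauchy–Schwarz give
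$$|\langle\psi(s,a),v\rangle|\le2\sum_j|\langle\psi_j(s),v\rangle|\le2d\,\ell\sqrt q\;1_{\mathcal R_g}.$$
At an unknown state, $\pi$ plays $a_0$. By $\mathsf{Cov}(g)$, we have $\mathbb E_\pi[\ell1_{\mathcal R_g}]\le C\kappa/M$. Cauchy–Schwarz now gives
$$\mathbb E_\pi|\langle\psi(s_g,a_g),v\rangle|\le2d\sqrt{\mathbb E_\pi[\ell1_{\mathcal R_g}]\;\mathbb E_\pi[\ell q]}\le11d\sqrt{C\kappa D}\;\mathbb E_{\nu_g}p_{s_g}(v).\tag{14}$$

**From linear forms to all functions.** Let $f\ge0$ be bounded and zero outside $\mathcal R_h$. Let $v_g\in\Theta_g$ be its contrasts under $\pi_0$. By (1), (14) and (2),
$$\begin{aligned}
\mathbb E_\pi f&=\mathbb E_{\pi_0}f+\sum_{g<h}\mathbb E_\pi\langle\psi(s_g,a_g),v_g\rangle\\
&\le\mathbb E_{\pi_0}f+22d\sqrt{C\kappa D}\sum_{g<h}\mathbb E_{\nu_g\diamond_g\pi_0}f\\
&\le22dH\sqrt{C\kappa D}\;\mathbb E_{\rho_h}f=C\,\mathbb E_{\rho_h}f.
\end{aligned}$$
This proves $\mathsf{Cov}(h)$. Inequality (5) then gives the coverage claim for all mixtures.

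**Cost.** There are $H$ stages, each with at most $(\omega/\eta)^2+1$ passes and at most $2\omega N$ calls to Plan per pass. Each measurement ends within $N$ batches w.o.p. So Cover uses at most $MN^3\,\mathrm{poly}(d,H)$ episodes. We have used $\mathrm{poly}(d,H,N)$ events that hold w.o.p., so all hold together with probability at least $1-\delta$. ∎

### A.7 Proof of Theorem 2

Fix epoch $k$, and assume that no optimal action has been removed so far. The restricted MDP satisfies Assumption 1 and has the same optimal action values. Let $\pi^*$ be an optimal policy in it, and put $\theta_h^*=\theta_h^{\pi^*}$. Below, $\mathcal R_h$ refers to this MDP, and we work on the event of Theorem 1.

**Step 1 (Regression error).** At layer $h$, condition on the data of later layers and on the probe vectors. The responses $2\sigma_iY_i$ are independent and lie in $[-2,2]$. By (2), their means are $\langle x_i,\theta_h^{\hat\pi}\rangle$, and these depend on $\hat\pi$ only through later layers.

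The quantity $\|\hat\theta_h-\theta_h^{\hat\pi}\|_{\Lambda_h}$ is the norm of the noise projected onto a fixed subspace of dimension at most $d$. Hoeffding's inequality along an orthonormal basis gives
$$\|\hat\theta_h-\theta_h^{\hat\pi}\|_{\Lambda_h}\le\beta_0,\tag{15}$$
except with probability $2de^{-\iota}$.

**Step 2 (Widths).** Take $\iota$ disjoint groups of $n'=\lfloor n/\iota\rfloor$ probe vectors. Let $\Lambda$ be the Gram matrix of one group, let $x$ be a fresh probe vector, and put $r=\|x\|^2_{\Lambda^+}$. The leverage score of $x$ among these $n'+1$ vectors is $r/(1+r)$, read as $1$ if $r=\infty$. Leverage scores sum to at most $d$, so exchangeability gives $\mathbb E\min\{1,r\}\le2d\iota/n$.

The spanner property and $\Lambda_h\succeq\Lambda$ give $W(s)^2\le4d\sum_j\|\psi_j(s)\|^2_{\Lambda^+}$. By Markov's inequality, each group independently certifies
$$\mathbb E_{\rho_h}\min\{1,W^2\}\le16d^3\iota/n$$
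with probability at least $1/2$. So this bound fails with probability at most $2^{-\iota}$. Theorem 1 then gives, for every mixture $\pi$,
$$\mathbb E_\pi\big[\min\{1,W(s_h)^2\}\,1_{\mathcal R_h}\big]\le\Xi/n.\tag{16}$$

**Step 3 (Confidence for $\theta_h^*$).** Suppose that (15) and (16) hold at all layers $h'>h$. At such a layer,
$$\max_aQ^{\hat\pi}(s,a)-Q^{\hat\pi}(s,\hat\pi(s))\le2\beta_0\min\{1,W(s)\}\,1_{\mathcal R_{h'}}(s).$$

Put $\xi=Q^*-Q^{\hat\pi}\in[0,1]$. Apply (1) from the pair $(s_h,a_h)$, then Jensen's inequality, and then (16) for the mixture $\rho_h\diamond_h\pi^*$. This gives
$$\mathbb E_{\rho_h\diamond_h\pi^*}\,\xi(s_h,a_h)^2\le4H^2\beta_0^2\,\Xi/n.$$

A probe vector satisfies $\langle x,\theta_h^*-\theta_h^{\hat\pi}\rangle=\xi(s_h,a_j)-\xi(s_h,a_0)$. Its square lies in $[0,1]$ and has mean at most $8H^2\beta_0^2\Xi/n$. By a Chernoff bound, except with probability $e^{-\iota}$,
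$$\|\theta_h^*-\theta_h^{\hat\pi}\|^2_{\Lambda_h}\le16H^2\beta_0^2\Xi+\iota\le17H^2\beta_0^2\Xi.$$
With (15), this gives $\|\hat\theta_h-\theta_h^*\|_{\Lambda_h}\le\beta$. Hence $|\langle\psi(s,a),\hat\theta_h-\theta_h^*\rangle|\le\beta W(s)$ for all current actions.

**Step 4 (Elimination).** By Step 3, every optimal action survives, and every surviving action has gap at most $4\beta W(s)$. Gaps are at most $1$, and the gaps of current actions are zero outside $\mathcal R_h$. By (16), every policy available in epoch $k+1$ satisfies
$$\sum_h\mathbb E_\pi\,\mathrm{gap}(s_h,a_h)^2\le16H\beta^2\,\Xi/2^k.\tag{17}$$

Steps 1–3 fail with total probability at most $H(2d+2)2^{-\iota}\le\delta_k$. Cover fails with probability at most $\delta_k$. Since $2\sum_k\delta_k<\delta$, induction shows that (17) holds for all epochs with probability at least $1-\delta$.

**Step 5 (From epochs to episodes).** Epoch $k$ has between $2^k$ and $2^k\,\mathrm{poly}(d,H,\log(k/\delta))$ episodes. If episode $t$ lies in epoch $k+1\ge2$, then
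$$2^k\le t\le2^k\,\mathrm{poly}(d,H,\log(2k/\delta)),$$
and (17) is at most $P_t/t$ for large enough $c$. In the first epoch, the sum of squared gaps is at most $H$ and $t\le\mathrm{poly}(d,H,\log(1/\delta))$, so the bound holds there too.

By (1), $J^*-J(\pi_t)=\sum_h\mathbb E_{\pi_t}\mathrm{gap}(s_h,a_h)$. Cauchy–Schwarz gives the first per-episode bound, and $\mathrm{gap}\le\mathrm{gap}^2/\Delta$ gives the second. Summing over $t$ gives the regret bounds.

**Step 6 (Computation).** Nothing is stored per state.

- The current action set at a state is obtained by replaying $O(\log T)$ elimination rules.
- The value $m(s)$ is obtained by replaying at most $(\omega/\eta)^2$ updates.
- A policy is sampled from $\rho_h$ by at most $H$ recursive choices.
- Each spanner, estimate and regression takes time linear in the number of episodes it uses, up to a factor $\mathrm{poly}(d,H,A,\log(T/\delta))$.

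The total is $T\cdot\mathrm{poly}(d,H,A,\log(T/\delta))$. ∎

## Appendix B. Limitations

The result concerns what is achievable in polynomial time, and CalP is not a practical algorithm. With the constants above, the exponent $c$ is in the hundreds, so we do not attain the linear dependence on $d$ known for bandits. The proof uses exact realizability and exact arithmetic, whereas the inefficient algorithm of [6] tolerates misspecification. The running time is polynomial in the number of actions, although the regret does not depend on it.
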